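# Commitment Can Make Covariate-Guided Clusterwise Regression Exponentially Slow, Even with Four Regressors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariate-guided clusterwise linear regression (CG-CLR) routes each sample to the regressor whose prediction is nearest to that of a learned proxy. Its linear convergence analysis applies once the assignments stop changing. We show that this can take exponentially long.

We study full-batch gradient training with the default commitment weight λ = 1 and a *free* proxy, which has separate parameters for each training covariate. We construct N samples with six covariates, and an initial codebook of four regressors, on which training visits $2^{\Omega(N)}$ distinct assignments. The proxy starts at the true labels, and every cluster has condition number at most 3.5. The codebook step size may be anything up to a small constant times the proxy rate. Without commitment, the same iteration visits only polynomially many tie-free assignments when the dimension and the number of regressors are fixed. The instance is worst-case and is analyzed in exact arithmetic.

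## 1 INTRODUCTION

Clusterwise linear regression fits K linear models by alternating between assigning samples and refitting. In the classical method, the regressors determine the assignment. With p covariates there are therefore only $(NK)^{O(Kp)}$ assignments to visit, and exact alternating minimization takes polynomial time for fixed K and p.

CG-CLR (Anonymous) assigns samples through a proxy, which is pulled both toward the label and toward the currently assigned regressor. The second pull, of weight λ, is a commitment term like that of the VQ-VAE (van den Oord et al., 2017). The source paper's Appendix A argues, for an idealized iteration, that assignments settle after logarithmically many epochs. Its Theorem 3.2 then states a linear rate for gradient training, governed by a condition number.

We ask whether this can be turned into a global guarantee, even one polynomial in the size of the input. For a free proxy at λ = 1, it cannot. Commitment lets each sample remember its last assignment, and four regressors can operate a binary counter on this memory.

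The contributions are:

- **An exponential lower bound with a fixed-size codebook.** With K = 4, p = 6, λ = 1 and a free proxy, training can visit $2^{N/224}$ assignments. Only $4^N$ exist, so the worst case is $2^{\Theta(N)}$.
- **No global rate from conditioning.** The instance is bounded and well conditioned, has polynomial bit length, and allows constant step sizes. Any linear rate valid along its trajectory is exponentially slow or has a doubly exponential prefactor.
- **A separation from λ = 0.** From the same start, training without commitment visits $O(N^{28})$ tie-free assignments.

## 2 RELATED WORKS

**Clusterwise linear regression.** The alternating approach goes back to Späth (1979). Yi et al. (2014), Pal et al. (2022) and Ghosh & Mazumdar (2024) prove convergence under separation or distributional conditions, from suitable initializations. Their assignment rules have no memory.

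**Worst-case clustering dynamics.** Inaba et al. (1994) bound Lloyd's method by counting the partitions that centers can induce. Har-Peled & Sadri (2005) give a linear lower bound with two centers. Superpolynomial bounds are due to Arthur & Vassilvitskii (2006) and Vattani (2011), and to Manthey & van Rhijn (2024) for the Hartigan–Wong method. We borrow their idea of gadgets at geometrically growing scales, in which a large gadget restores smaller ones.

Table 1: Lower bounds on the number of assignments visited.

| Method | Clusters | Dimension | Bound |
|---|---|---|---|
| Lloyd (Har-Peled & Sadri) | 2 | 1 | $\Omega(N)$ |
| Lloyd (Vattani) | $\Theta(N)$ | 2 | $2^{\Omega(N)}$ |
| Hartigan–Wong (Manthey & van Rhijn) | $\Theta(N)$ | 1 | $2^{\Omega(N)}$ |
| CG-CLR, free proxy, λ = 1 (this paper) | 4 | 6 | $2^{\Omega(N)}$ |

**Commitment and hysteresis.** Zhao et al. (2026) show, in a linear model of the VQ-VAE, that commitment can keep latent modes inactive. Two-threshold relays come from the hysteresis model of Preisach (1935), and van Hecke (2021) studies their interactions. Haken & Luby (1988) obtain exponential transients in threshold networks with individually designed couplings. Our samples interact only through 28 shared coefficients.

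**Limitations.** By the counting argument, a superpolynomial lower bound for Lloyd's method needs a growing number of clusters or a growing dimension. We know of no earlier exponential bound for a nearest-codeword training method with both fixed.

## 3 METHOD

### 3.1 PROBLEM FORMULATION

**Setting.** Write $\tilde x_i=(x_i,1)$. Let $\beta_1,\dots,\beta_K$ be the codebook and $q_i=\tilde x_i^\top W_\phi(x_i)$ the proxy prediction. One epoch is

$$
\begin{aligned}
z_i^t&=\arg\min_j\,|q_i^t-\tilde x_i^\top\beta_j^t|,\\
q_i^{t+1}&=q_i^t+\alpha\Big(\frac{y_i+\lambda\,\tilde x_i^\top\beta^t_{z_i^t}}{1+\lambda}-q_i^t\Big),\\
\beta_j^{t+1}&=\beta_j^t+\frac{2\eta(1+\lambda)}{N}\sum_{i:\,z_i^t=j}\tilde x_i\,(q_i^t-\tilde x_i^\top\beta_j^t).
\end{aligned}\tag{1}
$$

A tie keeps the previous assignment.

**Free proxy.** Suppose equal covariates carry equal labels. Put $W_\phi(x)=c_x\phi_x$, with one parameter vector $\phi_x$ for each distinct covariate. If x occurs $N_x$ times, take $c_x^2=\kappa N/(2(1+\lambda)N_x\|\tilde x\|^2)$ for a constant κ. Then (1) is exactly Algorithm 1 of the source paper, with $\alpha=\kappa\eta$. The choice α = 1 gives the ideal proxy update of its Appendix A.1.

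### 3.2 CONSTRUCTION DETAILS

**Scales.** Fix $n\ge1$, and let $1/\sigma$ be a sufficiently large absolute integer. Set

$$M=16n/\sigma^2,\quad \mu=1/M,\quad b_k=M^{3k},\quad G_k=M^2b_k,\quad \Lambda=MG_{n+1},\quad \tau=\Lambda^{-2},$$

and $D=\operatorname{diag}(1,\tfrac12)$.

**Relays.** There are 4n relays: $A_k,B_k,C_k$ for $1\le k\le n$, and $Q_k$ for $0\le k<n$. We call k the *level*. Each relay has two vectors and two numbers.

| Relay | $f$ | $s$ | $\theta$ | $g$ |
|---|---|---|---|---|
| $A_k$ | $(1,\frac12)$ | $(1,-\frac12)$ | $b_k/2$ | $MG_k$ |
| $B_k$ | $(-1,-\frac16)$ | $(1,-\frac16)$ | $G_k/2$ | $2MG_k-(b_k+G_k)/2$ |
| $C_k$ | $(1,-\frac16)$ | $(-1,-\frac16)$ | $G_k/2$ | $MG_k-b_k-G_k/2$ |
| $Q_k$ | $(0,-1)$ | $(0,-1)$ | $2b_k$, or $-1$ if $k=0$ | $2Mb_{k+1}$ |

Define $F_i=\mu(g_if_i+\theta_is_i)$ and $w^*=\mu D^{-1}\sum_i g_if_i$. Substitution gives

$$F_{A_k}+F_{B_k}+F_{C_k}=0.\tag{2}$$

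**Symmetry.** Let Γ be the group of the four matrices $\operatorname{diag}(\pm1,\pm1)$, with identity 1. We have $s_i=\gamma_if_i$, where $\gamma_i=\operatorname{diag}(1,-1)$ for the A relays and $\gamma_i=\operatorname{diag}(-1,1)$ for the others. Covariates are $x=(x',x'')\in\mathbb R^2\times\mathbb R^\Gamma=\mathbb R^6$. The group acts on $x'$ by multiplication and on $x''$ by $(\gamma x'')_{\gamma'}=x''_{\gamma\gamma'}$.

**Samples.** There are 28n *base samples* of two kinds.

- Relay i has $x'=-\sigma f_i$, $x''=-\sigma\tau\ell_i$ and $y=0$. The vector $\ell_i\in\mathbb R^\Gamma$ equals $g_i$ at 1, equals $-\theta_i$ at $\gamma_i$, and equals Λ at the other two positions.
- For each of the four characters χ of Γ there are 6n *anchors*. They have $x''_1=1$ and $x''_\gamma=\frac34\chi(\gamma)$ for $\gamma\neq1$. Each of $x'=(\pm1,0)$ occurs 2n times, and each of $x'=(0,\pm1)$ occurs n times. The label is $y=1+\tau\,x'\cdot w^*$.

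The dataset consists of the eight images $\pm(\gamma x,y)$ of every base sample, so $N=224n$.

Equal covariates carry equal labels. Indeed, all relay labels vanish, and an anchor image has exactly one entry of modulus 1 in $x''$, which identifies γ and the sign.

**Initialization.** Index the regressors by Γ. Regressor γ starts with intercept 0 and slope $\gamma(\tau w^0,e_1)$. Here $e_1$ is the indicator vector of the identity, and $w^0=G_{n+1}(-\frac59,\frac13)$.

### 3.3 THEORETICAL ANALYSIS

**Theorem 3.1 (Exponentially many assignments).** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$, the instance above has $K=4$, $p=6$ and $N=224n$, and its entries are rationals in $[-2,2]$ with $O(N\log N)$ bits each. Run (1) with $\lambda=1$, $q^0=y$, any $0<\alpha\le1$ and any $0<\eta\le c\alpha$. Then there is an epoch T such that:*

1. *the assignments $z^0,\dots,z^T$ take at least $2^n$ distinct values;*
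2. *for all $t\le T$ and all j, the spectrum of $\frac1N\sum_{i:z_i^t=j}\tilde x_i\tilde x_i^\top$ lies in $[\frac1{14},\frac14]$;*
3. *between epochs $2^n/\eta$ and T, the assignment changes and the codebook takes two values at distance at least $N^{-O(N)}$.*

For a fixed free proxy with $\kappa\ge1/c$, the theorem covers every step size $\eta\le1/\kappa$. Part 2 gives Assumption 2 of the source paper along the trajectory. It also gives that paper's contraction condition, since $\sqrt{3.5}\,\lambda/(1+\lambda)<1$.

**Corollary 3.2 (No global linear rate).** *If this run satisfies $\|\beta^t-\beta^\infty\|\le Ce^{-at}$ for all t, with $a>0$, then*
$$a\le\eta\,2^{-N/224}\big(\log C+O(N\log N)\big).$$

The following contrast is the counting argument of Inaba et al. (1994).

**Proposition 3.3 (No commitment).** *On any dataset, a run of (1) with $\lambda=0$ and $q^0=y$ visits at most $(2NK^2)^{K(p+1)}$ assignments at tie-free epochs.*

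The tie rule does not cause the separation. For almost every admissible $(\alpha,\eta)$, the run in Theorem 3.1 has no ties up to epoch T (Appendix D).

## 4 EVALUATION

We trace one round of the counter. Up to a negligible drift, the codebook is described by one vector $w=(J,I)\in\mathbb R^2$. Each relay is either *armed* or *fired*, and firing it adds the force $F_i$ to the motion of w. Bit k is 1 when $A_k,B_k,C_k$ are all fired. By (2), a stored bit exerts no force at $w=0$, so it does not disturb the smaller scales.

Suppose k is the lowest zero bit.

| Event | Approximate position |
|---|---|
| $Q_0$ fires | $(0,1)$ |
| $Q_j$ fires, for $j=1,\dots,k-1$ | $(0,-2b_j)$ |
| $A_k$ fires | $(0,-b_k)$ |
| $B_k$ fires | $G_k(\frac59,\frac13)$ |
| $C_k$ fires | $G_k(-\frac59,\frac13)$ |
| w decays, re-arming all levels below k | $(0,1)$ |

The round sets bit k and clears the lower bits, so it adds one to the counter.

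## 5 CONCLUSION

With a free proxy and λ = 1, good conditioning and a fixed-size codebook do not make the assignments of CG-CLR settle in polynomial time.

The theorem does not treat a shared multilayer proxy, other positive values of λ, random initialization, or the exact least-squares codebook step in the source paper's Appendix A.1. The counter also runs at exponentially small scales, and we do not verify that paper's separation assumption. The result therefore leaves room for bounds polynomial in the inverse accuracy or the inverse separation.

## 6 REPRODUCIBILITY STATEMENT

Section 3.2 specifies the instance, and Appendices A–D contain all proofs. No numerical computation is used.

## A REDUCTION TO A PLANAR RELAY SYSTEM

Put
$$h=2\eta/7,\qquad \varepsilon=h/\alpha+\sigma^2,\qquad \delta=\sqrt\varepsilon.$$
*Time* means h times the number of epochs. All implied constants are absolute, and ε is made sufficiently small by the choice of c and σ. Note that $4n\mu=\sigma^2/4$.

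**Invariance.** We claim that regressor γ always has intercept 0 and slope $\gamma\omega$, for a single vector ω.

Given this form, the residual of $\pm(\gamma x,y)$ at regressor $\gamma\gamma'$ is $\pm(y-\gamma'x\cdot\omega)$. So if a base sample is assigned to $\gamma'$, its images are assigned to $\gamma\gamma'$, and their proxy residuals continue to agree up to sign. Regressor 1 receives exactly the two images $\pm(\gamma'x,y)$, whose intercept gradients cancel. The other three updates are the images of this one.

The tie rule respects the symmetry. There are no ties at epoch 0, as checked in Lemma A.1. The claim follows by induction.

For a base sample, let R be its residual at its assigned regressor $\gamma'$, and let $P=2(y-q)$. With λ = 1, iteration (1) becomes

$$P^{t+1}=(1-\alpha)P^t+\alpha R^t,\qquad \omega^{t+1}-\omega^t=\frac{h}{16n}\sum_{\text{base}}\gamma'x\,(2R^t-P^t),\tag{3}$$

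with $P^0=0$. Each sample chooses the regressor whose residual is nearest to $P/2$.

Write $\omega=(\tau w,\,e_1+\zeta)$. In units of $\sigma\tau$, the residuals of relay i at regressors 1 and $\gamma_i$ are

$$u_i=g_i+f_i\cdot w+\xi_i,\qquad v_i=-\theta_i+s_i\cdot w+\xi_i',$$

where $\xi_i=\ell_i\cdot\zeta$ and $\xi_i'=\gamma_i\ell_i\cdot\zeta$. The relay is **armed** if it is assigned to 1, and **fired** if it is assigned to $\gamma_i$.

Set $(r_i,\nu_i)=(u_i,f_i)$ when it is armed, and $(r_i,\nu_i)=(v_i,s_i)$ when it is fired. Let $m_i=P_i/(\sigma\tau)$, and define the *lag* $d_i=r_i-m_i$. The first recursion below follows from (3). The second defines the anchor lag $d_*\in\mathbb R^2$, starting from $d_*^0=w^*-w^0$:

$$d_i^{t+1}=(1-\alpha)d_i^t+r_i^{t+1}-r_i^t,\qquad d_*^{t+1}=(1-\alpha)d_*^t-(w^{t+1}-w^t).\tag{4}$$

**Lemma A.1 (Reduced dynamics).** *As long as $|w|\le G_{n+1}$, every base anchor is assigned to 1, and every relay is armed or fired. The terms $\xi_i,\xi_i'$ have modulus at most μ and change by at most $h\mu$ per epoch. Moreover,*

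$$w^{t+1}-w^t=h\Big[-Dw^t+\sum_{i\text{ fired}}F_i+Dd_*^t-\mu\sum_i d_i^t\nu_i^t+O\big(\sigma^2(1+|w^t|)\big)\Big].\tag{5}$$

*Proof.* We use induction on t. Summing over the anchors gives
$$\sum x'x'^\top=16nD,\qquad \sum x'x''^\top=0,\qquad \sum x''x''^\top=16nD',$$
where $D'=\frac32\operatorname{diag}(1,\frac9{16},\frac9{16},\frac9{16})$. An anchor's residual at regressor 1 is $\tau x'\cdot(w^*-w)-x''\cdot\zeta$. The last four coordinates of (3) therefore give

$$\zeta^{t+1}=\zeta^t-hD'(2\zeta^t-\bar\zeta^t)+O(h\tau^2\Lambda^2),\qquad \bar\zeta^{t+1}=(1-\alpha)\bar\zeta^t+\alpha\zeta^t,$$

with $\zeta^0=\bar\zeta^0=0$. In each coordinate, the coefficients of $\zeta^t$ and $\bar\zeta^t$ in the first equation are nonnegative and sum to at most $1-h/2$. Hence $\zeta=O(\Lambda^{-2})$, with increments $O(h\Lambda^{-2})$. Since $|\ell_i|\le2\Lambda$, the bounds on $\xi_i,\xi_i'$ follow.

For an anchor, both P and the residual at regressor 1 are $O(1/\Lambda)$, while the other residuals are at least $\frac14-O(1/\Lambda)$. For a relay, $u_i,v_i,m_i$ are $O(G_{n+1})$, while the other two residuals are $\Lambda+O(G_{n+1})$. This proves the claims about assignments. At $w^0$, the relay table gives $u_i+v_i<0$ and $u_i\ne v_i$, so there is no initial tie.

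Finally, the first two coordinates of (3) read
$$w^{t+1}-w^t=h\Big[D(w^*-w^t+d_*^t)-\mu\sum_i(r_i^t+d_i^t)\nu_i^t\Big].$$
Substituting $Dw^*=\mu\sum g_if_i$ gives (5). ∎

Appendices B and C proceed forward in time and maintain $|w|\le G_{n+1}$. Lemma A.1 thus applies at every step.

## B TRACKING AND SWITCHING

Define the total lag and an averaged amplitude by

$$\mathcal D=|d_*|+\mu\sum_i|d_i|,\qquad W^0=1,\qquad W^{t+1}=(1-\alpha)W^t+\alpha(1+|w^t|).$$

Since $m_i$ averages past values of $r_i$,

$$-\theta_i-2W\le m_i\le g_i+2W.\tag{6}$$

In particular $|d_i|=O(g_i+|w|+W)$, however often the relay switches.

**Lemma B.1 (Tracking).** *Let $L\ge\frac12$, and suppose $|w|+W+\mathcal D\le20L$ at epoch $t_0$. Divide the relays into* minor *ones, satisfying $\mu\sum g_i\le\varepsilon L$, and* major *ones. Let F be the sum of $F_i$ over the fired major relays, and suppose $|F|\le20L$. Let $\bar w$ solve $\dot{\bar w}=-D\bar w+F$ from $w^{t_0}$.*

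*The following hold for time at most 20, up to and including the first epoch at which a major relay switches.*

*(a) We have $|w|+W+\mathcal D=O(L)$, each step of w is $O(hL)$, and $w^t=\bar w(h(t-t_0))+O(\varepsilon L)$.*

*(b) After time $\frac12$, we have $W=1+|w|+O(\varepsilon L)$ and $\mathcal D=O(\varepsilon L)$.*

*At the switching epoch, $\mu|u_i-v_i|$ must be added to the bounds on $\mathcal D$ for each major relay that switches.*

*Proof.* Let H be $\mathcal D$ with the minor relays omitted, and let Z be the running maximum of $L+|w|$. Then $W=O(Z)$. By (6), the minor relays contribute $O(\varepsilon Z)$ both to $\mathcal D$ and to the bracket in (5). So
$$w^{t+1}-w^t=h(-Dw^t+F+e^t),\qquad |e^t|=O(H^t+\varepsilon Z^t).$$

By (4) and $h\le\varepsilon\alpha$, we have $H^{t+1}\le(1-\alpha/2)H^t+O(hZ^t)$. Therefore
$$H^t\le20L(1-\alpha/2)^{t-t_0}+O(\varepsilon Z^t).$$
It follows that $Z^{t+1}\le(1+O(h))Z^t$, so $Z=O(L)$ for time 20. Thus $h\sum_t|e^t|=O(\varepsilon L)$.

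The map $w\mapsto w-hDw$ is nonexpansive. Hence w is within $O(\varepsilon L)$ of the Euler scheme for $\bar w$, whose own error is $O(hL)$. This proves (a).

For (b), use $(1-\alpha/2)^{1/(2h)}\le e^{-1/(4\varepsilon)}=O(\varepsilon)$ in the bound for H and in the recursion for W. The last sentence of the lemma follows from (4). ∎

**Lemma B.2 (Switching).** *Let $L\ge\frac12$. Suppose that on an interval $|w|+W=O(L)$, each step of w is $O(hL)$, and a given relay has $u>v$.*

*(a) If armed, the relay stays armed while $v\le-\delta L$. If fired, it stays fired while $u\ge\delta L$.*

*(b) If $\theta=O(L)$, it cannot remain armed for time δ while $v\ge\delta L$. If $g=O(L)$, it cannot remain fired for time δ while $u\le-\delta L$.*

*Proof.* Put $\psi=u+v-m$. Because $u>v$, the relay is fired when $\psi>0$ and armed when $\psi<0$. Let $o=v$ when it is armed, and $o=u$ when it is fired. From (3),

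$$\psi^{t+1}=(1-\alpha)\psi^t+\alpha o^t+(u+v)^{t+1}-(u+v)^t.\tag{7}$$

The final difference is $O(hL)=\alpha\,O(\varepsilon L)$. Since $\varepsilon=\delta^2$, this proves (a).

By (6), $-\theta-O(L)\le\psi\le g+O(L)$. During time δ, the initial value of ψ is multiplied by at most $e^{-1/\delta}$. In either case of (b), equation (7) would then give ψ the sign of o, which forces a switch. ∎

We use two consequences repeatedly.

- A relay whose θ and g both exceed a large multiple of L keeps its state. A fired relay keeps its state if g alone is that large.
- Suppose an armed relay has $u>v$ and $\theta=O(L)$, and its residual v crosses zero along $\bar w$ at a speed of order L. Then it fires within $O(\delta L)$ of the crossing point, provided no other major relay switches first.

## C THE BINARY COUNTER

Bit k is 0 if $A_k,B_k,C_k$ are all armed, and 1 if they are all fired. In both cases it contributes nothing to F, by (2).

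A *round starts* at an epoch when $Q_0$ fires, all other Q relays are armed, all bits are defined, $|w|+W=O(1)$, and $\mathcal D\le3b_1$.

### C.1 FINDING THE LOWEST ZERO BIT

**Lemma C.1 (Climb).** *Suppose a round starts and k is the lowest zero bit. After time at least $\frac12$, relay $A_k$ fires at $w=(0,-b_k)+O(\delta b_k)$. No other relay of level at least k has switched. At that epoch $W=O(b_k)$, and $\mathcal D=O(\varepsilon b_k)$ apart from the jump due to $A_k$.*

*Proof.* Let $j\le k$. Suppose that $Q_{j-1}$ has just fired, that $|w|+W=O(b_{j-1})$ and $\mathcal D\le3b_j$, and that all levels at least j are unchanged. This holds for $j=1$.

Apply Lemma B.1 with $L=b_j$. The major relays are $Q_{j-1}$ and those of level at least j. The others satisfy $\mu\sum g_i\le5G_{j-1}\le\varepsilon b_j$. We have $F=(0,-2b_j)+O(\varepsilon b_j)$, so after time $\mathsf t$,
$$w=b_j\big(0,\,-4(1-e^{-\mathsf t/2})\big)+O(\varepsilon b_j).$$

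By Lemma B.2, only two major relays can switch. They are $A_j$, if it is armed, whose residual v vanishes at $I=-b_j$, and $Q_j$, whose residual v vanishes at $I=-2b_j$. The earlier crossing takes time $2\log(4/3)>\frac12$.

If $j=k$, then $A_k$ fires first, and Lemma B.1(b) gives the stated bounds. If $j<k$, then $Q_j$ fires and adds $(2+O(\varepsilon))b_{j+1}$ to $\mathcal D$. This gives the hypothesis for $j+1$. ∎

### C.2 SETTING THE BIT

**Lemma C.2 (Pulse).** *After the event in Lemma C.1, relays $B_k$ and $C_k$ fire in that order, and no other relay of level at least k switches. When $C_k$ fires,*

$$w=G_k(-\tfrac59,\tfrac13)+O(\delta G_k),\qquad |w|+W+\mathcal D\le20G_k.\tag{8}$$

*Proof.* Write $b=b_k$ and $G=G_k$. Apply Lemma B.1 with $L=G$, taking the levels below k as minor. They satisfy $\mu\sum g_i\le3b$.

*First phase.* Here $F=G(1,\frac12)+O(\varepsilon G)$, so
$$w=G\big(1-e^{-\mathsf t},\,1-e^{-\mathsf t/2}\big)+O(\varepsilon G).$$
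Along this curve, $v_{B_k}=J-I/6-G/2$ increases through zero when $e^{-\mathsf t/2}=\frac23$. The crossing point is $G(\frac59,\frac13)$. Meanwhile $v_{C_k}\le-G/3$, relay $A_k$ stays fired, and the higher levels keep their states. Thus $B_k$ is the next major relay to switch, provided $Q_k$ stays armed.

*The relay $Q_k$ stays armed.* This relay exists when $k<n$. It needs a separate argument, because its initial margin is only about b.

Let j count epochs since $A_k$ fired, and put $\vartheta=\min(\alpha j,1)$. Since each step is $O(hG)$, we have $|w|+W=O(b+hjG)$. By (4) and Lemma C.1,
$$\mu d_{A_k}=-G(1-\alpha)^j+O(b+\varepsilon\vartheta G).$$
By (4) and (6), the other lags, the minor relays and the error term contribute $O(b+\varepsilon\vartheta G)$ to the bracket in (5). The second coordinate of (5) is therefore

$$I^{t+1}-I^t=h\Big[\frac G2\big(1-(1-\alpha)^j\big)-\frac{I^t}{2}+O(b+\varepsilon\vartheta G)\Big].$$

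There are two cases.

- If $\alpha j\le1$, the first term is at least $\vartheta G/4$, and $|I^t|=O(b+\varepsilon\vartheta G)$. So each increment is at least $-O(hb)$, and the total decrease is $O(\varepsilon b)$.
- If $\alpha j>1$, the first term is at least $0.3G$, while $I^t/2\le G/6+O(\delta G)$. So the increment is positive.

Hence $v_{Q_k}\le-b/2$ throughout. For this relay $u>v$ always holds, and the last difference in (7) equals $-2(I^{t+1}-I^t)+O(h\mu)$, which is at most $O(hb)$. Since $h\le\varepsilon\alpha$, its value of ψ stays negative.

*Second phase.* When $B_k$ fires, Lemma B.1(b) allows us to restart with $F=G(-1,\frac16)+O(\varepsilon G)$. Then
$$w=G\big(-1+\tfrac{14}9e^{-\mathsf t},\,\tfrac13\big)+O(\delta G).$$
Now $v_{Q_k}\le-G/4$, so the only major relay that can switch is $C_k$. Its residual $v=-J-I/6-G/2$ increases through zero at $J=-\frac59G$, after time $\log(7/2)$. Lemmas B.1 and B.2 give (8). ∎

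### C.3 CLEARING THE LOWER BITS

**Lemma C.3 (Decay).** *Let $1\le k\le n+1$, and suppose (8) holds. Suppose also that bit k is 1 (if $k\le n$), that all higher bits are defined, and that every $Q_j$ with $j\ge k$ is armed. Then, after time at least 12, a round starts in which all bits below k are 0 and the other bits are unchanged.*

*Proof.* Write $G=G_k$, and call a relay *low* if its level is below k. Every low relay has $g\le2G/M$.

*The first 12 units of time.* Apply Lemma B.1 with $L=G$ and the low relays minor. Now $F=0$, so
$$w=G\big(-\tfrac59e^{-\mathsf t},\,\tfrac13e^{-\mathsf t/2}\big)+O(\delta G).$$
No major relay switches. For $Q_k$, this follows from $v\le-I$.

Each low A or Q relay has $u>v$ and $v\le-\delta G$ throughout. Initially $u=-\frac7{18}G+O(\delta G)$ for an A relay, and $u=-\frac13G+O(\delta G)$ for a Q relay. By Lemma B.2, all of them become armed and stay armed. At time 12,
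$$|J|/I=\tfrac53e^{-6}+O(\delta)<1/200.$$

*The remaining decay.* Divide the following time into blocks of length 1. Let L be the value of I at the start of a block. We maintain two conditions at each block start:

1. $L\ge\frac12$, $|J|\le L/200$, and $|w|+W+\mathcal D\le20L$.
2. All low A and Q relays are armed, as are all low B and C relays with $g>L/10$.

These hold for the first block, where no low relay has $g>L/10$.

Within a block, take as minor the low B and C relays with $g\le L/10$. They satisfy $\mu\sum g_i\le4n\mu L\le\varepsilon L$. Lemma B.1 with $F=0$ gives
$$I=Le^{-\mathsf t/2}+O(\varepsilon L),\qquad |J|\le Le^{-\mathsf t}/200+O(\varepsilon L)\le L/150.$$

The low A relays and all $Q_j$ with $j\ge1$ have $u>v$ and $v\le-L/4$, so they stay armed. The bits of level at least k do not change.

A low B or C relay with $g>L/20$ satisfies
$$u-v\ge g+\theta-2|J|-2\mu>0,\qquad v\le|J|-I/6\le-L/12.$$
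So once armed, it stays armed. If also $g\le L/10$, then during the first δ units of the block,
$$u\le L/10+L/150-L/6+O(\delta L)\le-L/20.$$
It therefore becomes armed.

The next block starts at scale $L'=(e^{-1/2}+O(\varepsilon))L>L/2$, so condition 2 is preserved. The bound on J is preserved because J decays faster than I. The bound on $|w|+W+\mathcal D$ follows from Lemma B.1(b).

The only major relay that can switch is $Q_0$, for which $v=1-I+O(\mu)$. By Lemma B.2 it fires at $I=1+O(\delta)$, so every block begins with $L\ge\frac12$. In the last block, every low B and C relay has $g>L/10$ and is armed. At the firing epoch, $|w|+W=O(1)$ and $\mathcal D\le2b_1+O(1)\le3b_1$. Thus a round starts. ∎

## D PROOFS OF THE MAIN RESULTS

**Proof of Theorem 3.1.** The size and bit-length claims follow from Section 3.2.

The initial state satisfies (8) with $k=n+1$. By Lemma C.3, a round starts with all bits 0. By Lemmas C.1–C.3, each round that starts with a zero bit adds one to the counter. Let T be the start of the round in which all bits are 1. During the initial decay $|w|\le0.7G_{n+1}$, and afterwards $|w|=O(G_n)$. So Lemma A.1 is valid through epoch T.

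The $2^n$ round starts have distinct assignments, which proves part 1.

Each cluster consists of $N/4$ samples in opposite pairs. Its normalized Gram matrix therefore has intercept entry $\frac14$ and no intercept–slope terms. Up to an orthogonal conjugation, the anchors contribute $\frac17\operatorname{diag}(D,D')$ to the slope block. This matrix has spectrum in $[\frac1{14},\frac3{14}]$. The relays add a positive semidefinite matrix of norm $O(\sigma^2)$. This proves part 2.

The last complete round begins after at least
$$\big(12+(2^n-2)/2\big)/h\ \ge\ 2^n/\eta$$
epochs. During that round the assignment changes and w moves by at least 1. The codebook thus moves by at least $\tau=N^{-O(N)}$, which proves part 3. ∎

**Absence of ties.** Fix a finite assignment history. The quantity $(u_i-v_i)\psi_i$ at its end is a polynomial in $(\alpha,\eta)$, and a tie requires it to vanish. At $(0,0)$ it equals $(u_i^0-v_i^0)(u_i^0+v_i^0)\neq0$. There are countably many histories, so ties occur only on a null set of parameters.

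**Proof of Corollary 3.2.** Part 3 and the triangle inequality give $\tau\le2C\exp(-a2^n/\eta)$. Take logarithms. ∎

**Proof of Proposition 3.3.** Here $q^t=y$ for all t. Let $R_{ij}=y_i-\tilde x_i^\top\beta_j$. A tie-free assignment is determined by the signs of the $S=NK(K-1)$ affine forms $R_{ij}\pm R_{ij'}$ with $j<j'$. These forms have $m=K(p+1)$ variables. The standard bound on the faces of a hyperplane arrangement gives at most
$$\sum_{l\le m}2^l\binom Sl\le(2S+1)^m\le(2NK^2)^m$$
sign vectors. ∎
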